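# Borda Regret Minimization for Generic and Smoothed Dueling Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pair features allow a dueling bandit algorithm to learn intransitive preferences over many items. The known price is Borda regret of order $d^{2/3}T^{2/3}$ in dimension $d$ over $T$ rounds, attained by explore-then-commit. We show that this rate belongs to a null set of feature maps, and we determine what replaces it. If arbitrary features of $d\le K\le e^d$ items are perturbed once by noise of size $\sigma$, the minimax regret of the linear model is
$$\tilde\Theta\Big(\min\Big\{T,\ (d\log K)^{1/3}T^{2/3},\ d^{1/6}T^{2/3}+\sigma^{-1}\sqrt{dT\log K}\Big\}\Big)$$
in both the stochastic and the adversarial setting. The term $d^{1/6}T^{2/3}$ is tight up to universal constants, and non-adaptive explore-then-commit cannot attain it. It is also achievable for stochastic generalized linear models, with a coefficient independent of the link. Finally, we locate the $T^{2/3}$ barrier exactly. For almost every feature map, the minimax regret against the average of the $k$ best items is $\Theta(\sqrt T)$ if $k(k+1)/2\ge d$, and $\Theta(T^{2/3})$ otherwise.

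## 1 Introduction

In a dueling bandit, an agent repeatedly shows two items and learns which one was preferred (Yue et al., 2012). When preferences contain cycles, no item need beat all the others. The Borda winner, which is most likely to beat a random opponent, still exists.

Wu et al. (2024) made this criterion usable for large item sets by attaching a $d$-dimensional feature vector to each pair. They proved a regret bound of order $(d\log K)^{1/3}T^{2/3}$, and a matching lower bound $\Omega(d^{2/3}T^{2/3})$ for exponentially many items. They concluded that exploration has to be kept apart from exploitation. Bradley–Terry features, in contrast, permit $\sqrt T$ regret (Saha, 2021).

Their hard instance has exponentially many good items whose mutual comparisons all have feature vector zero. The earlier construction of Saha et al. (2021) also makes good items indistinguishable in direct comparisons. This leaves open what intransitive preferences cost when the features are not exactly degenerate.

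Our answer starts from a count. A set of $m$ items has $\binom m2$ pairs, so generic comparisons among about $\sqrt{2d}$ items identify the whole parameter. If more items than that compete for first place, comparing them with each other is informative and nearly free. If fewer compete, only $O(\sqrt d)$ Borda scores need costly estimation. The resulting regret is $(\sqrt d)^{1/3}T^{2/3}$.

Our contributions are as follows.

- We prove lower bounds that survive a random perturbation of the features, including $\Omega(d^{1/6}T^{2/3})$. We also show that non-adaptive explore-then-commit gains at most logarithmic factors from the perturbation (Theorem 4.1).
- We give an algorithm, PEER, with a regret bound for every feature map (Theorem 5.2). For perturbed generalized linear models its regret is $O(d^{1/6}T^{2/3})$ plus terms of order $\sqrt T$ (Theorem 5.3).
- The same algorithm handles adversarial linear models. This determines the smoothed minimax rate at every horizon (Corollary 6.2) and the largest possible $T^{2/3}$ coefficient outside a null set of feature maps (Corollary 6.3).
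- We prove that, for almost every feature map, $\sqrt T$ regret against the $k$ best items is possible exactly when $k(k+1)/2\ge d$ (Theorem 7.2).

**Notation.** We write $[n]=\{1,\dots,n\}$. Norms are Euclidean or operator norms, and $A^+$ is the pseudoinverse. For a distribution $q$ we put $q(S)=\sum_{i\in S}q(i)$. The letters $c,C$ denote positive universal constants, and $\tilde\Theta$ hides powers of $\log(dT)$.

## 2 Related Work

**Borda Regret.** Saha et al. (2021) proved the feature-free rate $\tilde\Theta(K^{1/3}T^{2/3})$ and introduced the division into good and bad items that our lower bound uses. Wu et al. (2024) is the closest work, and we adopt its model. Later work treats non-stationarity (Suk and Agarwal, 2024) and multi-dueling feedback (Akash et al., 2026). We know of no earlier analysis of generic or perturbed pair features.

**Partial Monitoring.** The linear model is a linear partial monitoring game. In such games, local observability separates $\sqrt T$ from $T^{2/3}$ regret (Bartók et al., 2014; Kirschner et al., 2020). General adversarial bounds are known in terms of game-dependent optimization problems or alignment constants (Foster et al., 2022; Di Gennaro et al., 2025). Their use of exponential weights puts a logarithm of the number of actions in the leading term, and here that logarithm can be as large as $d$. Our leading term avoids it. The lower bound in Theorem 7.2 adapts the usual two-point argument for a failure of local observability.

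**Smoothed Analysis.** The framework is due to Spielman and Teng (2004). Kannan et al. (2018) and Sivakumar et al. (2020) showed that contexts perturbed afresh in every round provide free exploration. Our features are perturbed only once, and the parameter is chosen afterwards. Exploration is then only partly free.

**Techniques.** Sums of regularizers appear in Bubeck et al. (2018), capped weights in Warmuth and Kuzmin (2008), and quantile benchmarks in Chaudhuri et al. (2009). Lemma 5.1 is a regularized Kiefer–Wolfowitz argument, as in Camilleri et al. (2021). Lemma 3.4 extends the distance-to-a-subspace method of Sankar et al. (2006). The averaging of information under a prior in Appendix B is in the spirit of Arias-Castro et al. (2013).

## 3 Backgrounds and Preliminaries

### 3.1 Problem Setting

There are $K\ge2$ items. A *feature map* $\Phi$ consists of known vectors $\phi_{ij}=-\phi_{ji}\in\mathbb R^d$ with $\|\phi_{ij}\|\le1$. In round $t$ the agent selects $(i_t,j_t)$ and observes $r_t\sim\mathrm{Bernoulli}(p^t_{i_tj_t})$, where
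$$p^t_{ij}=\mu(\langle\phi_{ij},\theta_t\rangle),\qquad \mu(x)+\mu(-x)=1 .$$
We abbreviate $\phi_t=\phi_{i_tj_t}$. The Borda score and the regret are
$$B_t(i)=\frac1K\sum_jp^t_{ij},\qquad \mathrm{Regret}(T)=\max_i\sum_{t=1}^T\big(2B_t(i)-B_t(i_t)-B_t(j_t)\big).$$
In the stochastic setting, $\theta_t=\theta^*$ for all $t$.

**Adversarial Setting.** Here $(\theta_t)$ is an arbitrary sequence, fixed in advance with knowledge of $\Phi$.

The *linear model* has $\mu(x)=\frac12+x$ and allows every parameter that gives probabilities in $[0,1]$. Its minimax expected regrets for a given feature map are denoted $R^{\rm sto}_T(\Phi)\le R^{\rm adv}_T(\Phi)$.

### 3.2 Assumptions

**Assumption 3.1.** The parameters lie in a known convex set $\Theta$, which is compact unless the model is linear. At every point $\langle\phi_{ij},\theta\rangle$ with $\theta\in\Theta$, we have $\mu\in[0,1]$, $0<\kappa\le\dot\mu\le L_\mu$ and $|\ddot\mu|\le M_\mu$.

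Put $\beta=L_\mu/\kappa$. The linear model has $\beta=1$ and $M_\mu=0$.

"Almost every feature map" refers to Lebesgue measure on $(\phi_{ij})_{i<j}$. The quantitative version is the following.

**Definition 3.2.** Let $K\le e^d$ and $0<\sigma\le\frac18$. Let $\Phi^0$ be any *base map* with $\|\phi^0_{ij}\|\le\frac12$. Its *$\sigma$-smoothing* is $\phi_{ij}=\phi^0_{ij}+\sigma g_{ij}$, where the $g_{ij}=-g_{ji}\sim N(0,I/d)$ are independent for $i<j$.

The perturbation is part of the environment: the true probabilities use $\Phi$. The range $K\le e^d$ includes the hard instance of Wu et al. (2024).

To measure what a set of items can learn from its own comparisons, define
$$V_S=\frac1{|S|^2}\sum_{i,j\in S}\phi_{ij}\phi_{ij}^\top,\qquad h_\lambda(n)=\max_{|S|=n}\#\{\text{eigenvalues of }V_S\text{ below }\lambda\},$$
with $h_\lambda(n)=0$ for $n>K$.

**Definition 3.3.** A *profile* of $\Phi$ consists of $\lambda\in(0,1]$, an integer $J\ge1$, and numbers $h_0=1$ and $h_1,\dots,h_J\in[1,d]$, such that
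$$h_s\ge\min\{2^s,h_\lambda(2^{s-1})\}\quad(1\le s\le J),\qquad h_\lambda(2^J)=0 .$$
Its *weight* is $H=\sum_{s=0}^Jh_s^{1/3}$.

Every feature map has a profile for every $\lambda\in(0,1]$. Smoothed maps have one of small weight.

**Lemma 3.4.** For every base map, with probability at least $1-e^{-d}$, the $\sigma$-smoothing satisfies $\|\phi_{ij}\|\le1$ and
$$h_\lambda(n)<\frac{40\log K}{n}\quad\text{for all }n\ge16\sqrt d,\qquad\text{where }\lambda=\frac{\sigma^2}{50d}.$$
It then has a profile, depending only on $(d,K,\sigma)$, with this $\lambda$, with $2^J\le80d$, and with $H\le22d^{1/6}$.

## 4 The Hardness Result

A perturbation damages the known hard instances in two ways. Comparisons between good items become informative, and ties between their Borda scores are broken. We undo both effects by choosing the parameter orthogonal to the offending noise vectors.

Fix integers $b\ge1$ and $n\ge2$ with $n^b\le K/2$ and $D:=1+bn\le d/16$. The *good* items are the elements of $[n]^b$, and the others are *bad*. Name the first $D$ coordinate vectors $e_0$ and $e_{a,u}$, for $a\in[b]$ and $u\in[n]$. For $x\in\{0,\dots,n\}^b$ let
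$$f(x)=b^{-1/2}\sum_{a:\,x_a\ne0}e_{a,x_a}.$$
The base map is $\phi^0_{yj}=-\phi^0_{jy}=\frac14(e_0+f(y))$ for good $y$ and bad $j$, and is zero on all other pairs.

For $b=1$, cancelling the noise on good pairs and good Borda scores imposes $\binom n2+n$ linear constraints. There is room for them when $n$ is a small multiple of $\sqrt d$.

Call an algorithm *non-adaptive explore-then-commit* if it first queries a list of pairs chosen without feedback, and afterwards queries only pairs $(i,i)$. BETC-GLM (Wu et al., 2024) has this form.

**Theorem 4.1.** Let $d$ exceed a universal constant, and let $d\le K\le e^d$. Each statement below holds with probability at least $1-3e^{-d/200}$ over the $\sigma$-smoothing $\Phi$.

(a) There is a base map such that, simultaneously for all $T$,
$$R^{\rm sto}_T(\Phi)\ge c\min\{T,\ d^{1/6}T^{2/3}\}.$$

(b) Given $T$, let $\ell=\max\{1,\log K/\log(dT)\}$. There is a base map such that
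$$R^{\rm sto}_T(\Phi)\ge c\min\{T,\ (d\ell)^{1/3}T^{2/3},\ \sigma^{-1}\sqrt{d\ell T}\}.$$

(c) On the map in (b), every non-adaptive explore-then-commit algorithm has worst-case expected regret at least $c\min\{T,(d\ell)^{1/3}T^{2/3}\}$.

By part (c), an algorithm can benefit from smoothing only if its exploration depends on which items look good.

## 5 Stochastic Contextual Dueling Bandit

### 5.1 Algorithm Description

PEER estimates the score of an item from comparisons among slightly higher-ranked items, which it would have played anyway. It pays for exploration only in the directions that these comparisons miss.

**Linearization.** Given an *anchor* $\bar\theta\in\Theta$, put
$$\bar p_{ij}=\mu(\langle\phi_{ij},\bar\theta\rangle),\quad \bar B(i)=\frac1K\sum_j\bar p_{ij},\quad \omega_{ij}=\frac{\dot\mu(\langle\phi_{ij},\bar\theta\rangle)}{L_\mu},\quad z_i=\frac1K\sum_j\omega_{ij}\phi_{ij}.$$
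Then $1/\beta\le\omega_{ij}\le1$ and $\|z_i\|\le1$.

**Levels.** Given a positive distribution $q$, sort the items by decreasing $q(i)$. Cut the list into consecutive blocks $C_0,C_1,\dots$ of sizes $|C_m|=\min\{2^m,2^J\}$, where the last block may be shorter. The *levels* are $G_s=C_s$ for $s\le J$ and $G_{J+1}=\bigcup_{m>J}C_m$. Empty levels are skipped.

For $s\ge1$, define a distribution $\pi_s$ on pairs as follows. Draw $i\in G_s$ with probability proportional to $q(i)$. If $i\in C_m$, draw a uniform pair from $C_{m-1}\times C_{m-1}$.

Let $\Sigma_s=\mathbb E_{\pi_s}[\phi\phi^\top]$, and let $W_s$ be the span of its eigenvectors with eigenvalue at least $\lambda$. Put $W_0=\{0\}$. Definition 3.3 gives $W_{J+1}=\mathbb R^d$ and $\min\{|G_s|,\operatorname{codim}W_s\}\le h_s$ for $s\le J$.

**Lemma 5.1.** Let $(z_i)_{i\in G}$ lie in the unit ball, let $W$ be a subspace, and let $h\ge1$ satisfy $h\ge\min\{|G|,\operatorname{codim}W\}$. There are a distribution $\nu$ on $G$, numbers $c_{il}$ and vectors $v_i\in W$ such that, for all $i,l\in G$,
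$$z_i=\sum_{l\in G}\nu(l)c_{il}z_l+v_i,\qquad |c_{il}|\le2h,\qquad \sum_l\nu(l)c_{il}^2\le2h,\qquad \|v_i\|^2\le2 .$$

We apply the lemma to $(G_s,W_s,h_s)$ for each $s\le J$, and call the distribution $\nu_s$. On $G_{J+1}$ we take $v_i=z_i$.

**Parameters.** Set
$$\gamma_s=\Big(\frac{h_s}T\Big)^{1/3},\quad \eta_s=\frac1{\gamma_sT},\quad \eta=\frac1\beta\sqrt{\frac{\lambda\log K}{20(J+1)T}},\quad \gamma=\frac{3\beta\eta}\lambda .$$
Let $\Gamma=\sum_{s\le J}\gamma_s+\sum_{s\ge1}\gamma$, with both sums over nonempty levels. If $\Gamma>\frac12$, the algorithm plays arbitrarily.

Define $\psi_s$ on $\mathbb R$ by $\psi_s(0)=0$ and $\psi_s'(x)=\min\{2^sx,2\}$. The regularizer is
$$F(q)=\frac1\eta\sum_iq(i)\log q(i)+\sum_{s=0}^J\frac1{\eta_s}\sum_i\psi_s(q(i)).$$
The entropy controls the noise of free comparisons. The function $\psi_s$ controls the noise of paid comparisons at level $s$. Since $0\le\sum_i\psi_s(q(i))\le2$, the cost of paid comparisons involves no $\log K$.

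> **Algorithm 1 (PEER).** Input: horizon $T$, a profile, and an anchor $\bar\theta$. In round $t$:
>
> 1. Let $q_t$ maximize $\langle q,\sum_{\tau<t}\hat B_\tau\rangle-F(q)$ over distributions on $[K]$. Form its blocks and levels.
> 2. Take exactly one of the following actions.
>    - *Paid query at level $s\le J$*, with probability $\gamma_s$: draw $i_t\sim\nu_s$ and $j_t$ uniformly from $[K]$.
>    - *Peer query at level $s\ge1$*, with probability $\alpha_s=\gamma+(1-\Gamma)q_t(G_s)/2$: draw $(i_t,j_t)\sim\pi_s$.
>    - *Query $(i,i)$*, for $i\in C_m$, with probability $(1-\Gamma)\big(q_t(i)-\frac{q_t(C_{m+1})}{2|C_m|}\big)$.
> 3. Set $\hat B_t=X_t+Y_t$, where $X_t=\bar B$ and $Y_t=0$ except as follows. After a paid query at level $s$,
> $$Y_t(i)=c_{i,i_t}\,\frac{r_t-\bar B(i_t)}{\gamma_s}\qquad(i\in G_s).$$
> After a peer query at level $s$,
> $$X_t(i)=\bar B(i)+\langle\Sigma_s^+v_i,\phi_t\rangle\,\frac{r_t-\bar p_{i_tj_t}}{\alpha_s\,\omega_{i_tj_t}}\qquad(i\in G_s).$$

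**Finding the anchor.** In the stochastic setting we begin with a short version of the designed exploration in BETC-GLM. Take a G-optimal design $\pi$ on the pair features, and query each pair $\lceil\tau\pi(i,j)\rceil$ times. Let $\bar\theta$ maximize $\sum_t\big[r_t\langle\phi_t,\theta\rangle-\int_0^{\langle\phi_t,\theta\rangle}\mu\big]$ over $\Theta$. We will take $\tau$ of order $\sqrt T$.

### 5.2 A Matching Regret Upper Bound

The first bound requires no randomness in the features.

**Theorem 5.2.** Fix any feature map, profile and anchor, and any sequence $\theta_t\in\Theta$. Let $\zeta_t=\max_{i,j}|\langle\phi_{ij},\theta_t-\bar\theta\rangle|$. The expected regret of PEER over at most $T$ rounds is at most
$$8HT^{2/3}+18\beta\sqrt{\frac{(J+1)T\log K}{\lambda}}+5M_\mu\Big(\sqrt d+\frac\beta{\sqrt\lambda}\Big)\sum_t\zeta_t^2 .$$

**Theorem 5.3.** On the event of Lemma 3.4, for every $\theta^*\in\Theta$, PEER with an estimated anchor has expected regret at most
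$$C\Big(d^{1/6}T^{2/3}+\frac\beta\sigma\sqrt{dT\log K\log(2d)}+\frac{d^{5/4}}\kappa\sqrt{\frac{\beta M_\mu T}\sigma}+d^2\Big).$$

The leading term matches Theorem 4.1(a). It does not depend on $K$, $\sigma$ or the link.

## 6 Adversarial Contextual Dueling Bandit

### 6.1 Algorithm Description

In the linear model the linearization is exact. We run PEER from the first round with $\bar\theta=0$, so that $\bar p_{ij}=\bar B(i)=\frac12$ and $z_i=\frac1K\sum_j\phi_{ij}$. Its estimates are then unbiased however the parameter changes.

### 6.2 Upper Bounds

**Theorem 6.1.** On the event of Lemma 3.4,
$$R^{\rm adv}_T(\Phi)\le C\min\Big\{T,\ (d\log K)^{1/3}T^{2/3},\ d^{1/6}T^{2/3}+\sigma^{-1}\sqrt{dT\log K\log(2d)}\Big\}.$$

The middle term is the rate of Wu et al. (2024). The last term is attained by PEER.

**Corollary 6.2.** Let $d$ exceed a universal constant, and let $d\le K\le e^d$. For the worst base map, with probability $1-e^{-\Omega(d)}$, both $R^{\rm sto}_T(\Phi)$ and $R^{\rm adv}_T(\Phi)$ are
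$$\tilde\Theta\Big(\min\Big\{T,\ (d\log K)^{1/3}T^{2/3},\ d^{1/6}T^{2/3}+\sigma^{-1}\sqrt{dT\log K}\Big\}\Big).$$
If $T\ge\sigma^{-6}d^2(\log K\log d)^3$, both are $\Theta(d^{1/6}T^{2/3})$ with universal constants.

The previously known rate is the limit $\sigma\to0$ at a fixed horizon. At a fixed feature map and a growing horizon, we obtain the following.

**Corollary 6.3.** For all $d$ and $K$, almost every feature map satisfies
$$\limsup_{T\to\infty}T^{-2/3}R^{\rm adv}_T(\Phi)\le Cd^{1/6}.$$
For $d,K$ as in Corollary 6.2, a set of positive measure satisfies $\liminf_TT^{-2/3}R^{\rm sto}_T(\Phi)\ge cd^{1/6}$.

**Remark 6.4 (Features from an Encoder).** The upper bound in Corollary 6.3 does not need independent noise. It uses only that the pair features of any $O(\sqrt d)$ items span $\mathbb R^d$, which is the nonvanishing of a polynomial in $\Phi$. Suppose the features depend analytically on a weight vector, and one choice of weights has this property. Then almost every choice has it. An example is the bilinear model $\phi_{ij}=x_i\wedge x_j$, with $x_i\in\mathbb R^n$ and $d=\binom n2$, where any $n$ linearly independent embeddings suffice.

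## 7 The Threshold for Square-Root Regret

We now relax the benchmark from the best item to the average of the $k$ best:
$$\mathrm{Regret}_k(T)=\max_{|S|=k}\sum_{t=1}^T\Big(\frac2k\sum_{i\in S}B_t(i)-B_t(i_t)-B_t(j_t)\Big).$$
This dominates the regret against every item outside the top $k-1$.

**Theorem 7.1.** Let $k<K$, $\lambda\in(0,1]$ and $h_\lambda(k+1)=0$. For each anchor there is an algorithm such that, for every sequence $\theta_t\in\Theta$,
$$\mathbb E\,\mathrm{Regret}_k(T)\le17\beta\sqrt{\frac{T\log(eK)}\lambda}+\frac{6\beta M_\mu}{\sqrt\lambda}\sum_t\zeta_t^2 .$$

For smoothed linear models with $k\ge\max\{16\sqrt d,40\log K\}$, this is $O(\sigma^{-1}\sqrt{dT\log K})$. For generic features the threshold is exact.

**Theorem 7.2.** Let $1\le k\le K-2$. For almost every feature map, the minimax value of $\mathbb E\,\mathrm{Regret}_k(T)$ in the linear model, stochastic or adversarial, is
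$$\Theta(\sqrt T)\ \text{ if }\binom{k+1}2\ge d,\qquad\qquad \Theta(T^{2/3})\ \text{ if }\binom{k+1}2<d .$$
The constants here may depend on $\Phi$. In the first case, $O(\sqrt T)$ is also achievable in the stochastic generalized linear model.

The case $k=1$ shows that the exponent $2/3$ of $T$ is typical when $d\ge2$, although the exponent $2/3$ of $d$ is not. The barrier concerns only the best $\sqrt{2d}$ or so items, however large $K$ is.

## 8 Conclusion and Future Work

We determined the smoothed minimax Borda regret of linear dueling bandits, and the exact benchmark at which generic features allow $\sqrt T$ regret. Both results follow from the quadratic growth of the number of comparisons among competing items.

Our lower bounds and adversarial rates are for the linear link, and the finite-horizon smoothed results assume $K\le e^d$. Logarithmic gaps remain outside the leading term. It would also be useful to bound the profile of trained pair encoders.

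## A Omitted Proof in Section 3

*Proof of Lemma 3.4.* Let $\bar g_i=\frac1K\sum_jg_{ij}$, which is Gaussian with covariance at most $I/(Kd)$. Gaussian concentration gives $\mathbb P(\|g\|>4)\le e^{-9d/2}$ for $g\sim N(0,I/d)$. Since $K^2\le e^{2d}$, with probability at least $1-e^{-5d/2}$,
$$\|g_{ij}\|\le4\quad\text{and}\quad\|\bar g_i\|\le4/\sqrt K\qquad\text{for all }i,j. \tag{1}$$
In particular $\|\phi_{ij}\|\le1$.

**A fixed set and frame.** Fix $S$ of size $n\ge16\sqrt d$. Put $N=\binom n2\ge120d$ and $h=\lceil40\log K/n\rceil$. We may assume $h\le d$, since otherwise there is nothing to prove.

Let $A$ be the $N\times d$ matrix with rows $\sqrt d\,\phi_{ij}/\sigma$, for $i<j$ in $S$. It is a fixed matrix plus a standard Gaussian matrix. Its Gram matrix $M=A^\top A=\frac{n^2d}{2\sigma^2}V_S$ is almost surely invertible.

Fix an orthonormal basis $u_1,\dots,u_d$ and put $U=(u_1,\dots,u_h)$. Jacobi's identity for complementary minors gives
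$$\det(U^\top M^{-1}U)=\prod_{a=1}^hD_a^{-2},\qquad D_a=\operatorname{dist}\big(Au_a,\operatorname{span}\{Au_l:l>a\}\big).$$
The vectors $Au_a$ are independent with identity covariance. Given those with index above $a$, the variable $D_a^2$ is noncentral chi-square with $m\ge N/2$ degrees of freedom, so it stochastically dominates $\chi^2_m$.

Let $p=\lfloor N/8\rfloor\ge n^2/20$. Then $\mathbb E(\chi_m^2)^{-p}=\prod_{j=1}^p(m-2j)^{-1}\le(4/N)^p$. Iterated conditioning and Markov's inequality give
$$\mathbb P\big(\det(U^\top M^{-1}U)\ge(4e/N)^h\big)\le e^{-hn^2/20}. \tag{2}$$

**All sets and frames.** Take a $\frac12$-net, in operator norm, of the orthonormal $d\times h$ frames. By volume, it can have at most $5^{dh}$ elements.

Suppose $V_S$ has $h$ eigenvalues below $\lambda$. Then $M^{-1}\succeq100n^{-2}U_0U_0^\top$ for some frame $U_0$. For the nearest net point $U$, all singular values of $U_0^\top U$ are at least $\frac12$. Hence
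$$\det(U^\top M^{-1}U)\ge(25/n^2)^h\ge(4e/N)^h .$$
By (2) and a union bound,
$$\mathbb P(h_\lambda(n)\ge h)\le K^n5^{dh}e^{-hn^2/20}\le e^{hn^2(1/40+1/150-1/20)}\le e^{-n^2/60}.$$
The sum over $n\ge16\sqrt d$ is at most $e^{-3d}$. Together with (1), this proves the first claim.

**The profile.** Let $J$ be least with $2^J\ge\max\{16\sqrt d,40\log K\}$. Then $2^J\le80d$ and $h_\lambda(2^J)=0$. Take $h_s=\min\{d,2^s\}$ when $2^{s-1}<16\sqrt d$, and $h_s=\min\{d,40\log K/2^{s-1}\}$ otherwise. Summing two geometric series, and using $\log K\le d$,
$$H\le\frac{(32\sqrt d)^{1/3}+(2.5\sqrt d)^{1/3}}{1-2^{-1/3}}\le22d^{1/6}.\qquad\blacksquare$$

## B Omitted Proof in Section 4

*Proof of Theorem 4.1.* We use three versions of the construction. Each has a list of at most $d/16$ noise vectors to cancel. The numbers $\chi$ and $\xi$ will bound the remaining effect of the noise on good pairs and on good Borda scores.

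| Case | $b$ | $n$ | Cancelled vectors | $\chi$ | $\xi$ |
|---|---|---|---|---|---|
| I | $1$ | $\lfloor\sqrt d/4\rfloor$ | $g_{ij}$ and $\bar g_i$, for good $i,j$ | $0$ | $0$ |
| II | $1$ | $\lfloor d/32\rfloor$ | $\bar g_i$, for good $i$ | $32\sigma^2$ | $0$ |
| III | $\min\{\lfloor\log_dK\rfloor,\lfloor d/64\rfloor\}$ | $\lfloor d/(32b)\rfloor$ | none | $32\sigma^2$ | $2\sigma/\sqrt K$ |

For large $d$, each case satisfies $n\ge2$, $n^b\le K/2$ and $D\le d/16$. Put $Q=b^2n$.

**Step 1: cancelling the noise.** The listed vectors are deterministic linear combinations of the $g_{ij}$. After orthonormalizing the coefficient vectors, their span is the row space of a standard Gaussian matrix $[A_1\ A_2]$. This matrix has $m\le d/16$ rows, and $A_1$ has $D$ columns.

By the singular value bounds of Davidson and Szarek (2001), with probability at least $1-2e^{-d/200}$,
$$\|A_1\|\le\sqrt m+\sqrt D+\tfrac{\sqrt d}{10}\le0.6\sqrt d\le\sqrt{d-D}-\sqrt m-\tfrac{\sqrt d}{10}\le s_{\min}(A_2).$$
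Define $U:\mathbb R^D\to\mathbb R^d$ by $Uw=(w,-A_2^+A_1w)$, or by $Uw=(w,0)$ in Case III. Then $\|U\|^2\le2$, and the range of $U$ is orthogonal to every listed vector.

From now on we fix a perturbation for which this holds and (1) holds. This event does not depend on $T$.

**Step 2: the instances.** For $0<\epsilon\le\frac1{16}$ and $x\in\{0,\dots,n\}^b$, let
$$\theta^x=U\big(\tfrac18e_0+\epsilon f(x)\big).$$
Then $\|\theta^x\|\le\frac14$, so all comparison probabilities lie in $[\frac14,\frac34]$. If $\rho\ge\frac12$ is the fraction of bad items, a good item $y$ has score
$$B(y)=\tfrac12+\tfrac\rho4\big(\tfrac18+\epsilon\langle f(y),f(x)\rangle\big)+\sigma\langle\bar g_y,\theta^x\rangle .$$
The last term is at most $\sigma/\sqrt K$ in absolute value, and it vanishes in Cases I and II. A bad item has score at most $\frac12+\sigma/\sqrt K$, so its gap to the best item is at least $\frac1{128}$.

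Give every bad item the label $y=(0,\dots,0)$. Then any item with label $y$ has gap at least
$$\frac\epsilon{8b}\,\#\{a:x_a\ne0,\ y_a\ne x_a\}-\xi. \tag{3}$$

Fix an algorithm with worst-case expected regret $R$, and let $\mathcal I=\max_x\mathbb E_x\sum_t\|U^\top\phi_t\|^2$. A round involving a bad item contributes at most $2$, and there are at most $128R$ such rounds in expectation. Every other round contributes at most $\chi$. Thus
$$\mathcal I\le256R+\chi T. \tag{4}$$

**Step 3: averaging the information.** Draw the coordinates of $x$ independently. Each is $0$ with probability $\frac12$ and is otherwise uniform on $[n]$.

Fix $a$ and the other coordinates $x_{-a}$, and let $P_u$ be the law of the interaction when $x_a=u$. Bernoulli laws with means $p,p'\in[\frac14,\frac34]$ have divergence at most $\frac{16}3(p-p')^2$. By the chain rule,
$$\mathrm{KL}(P_0\|P_u)\le\frac{16\epsilon^2}{3b}\,\mathbb E_0\sum_t\langle U^\top\phi_t,e_{a,u}\rangle^2 .$$
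Conditioning the prior on $x_a=0$ at most doubles the expectation of a nonnegative variable. The average of these divergences over $a\in[b]$, $u\in[n]$ and $x_{-a}$ is therefore at most $32\epsilon^2\mathcal I/(3Q)$.

Let $T_u$ count the rounds in which the label of $i_t$ has $a$-th coordinate $u$. Then $\sum_{u\in[n]}T_u\le T$, and Pinsker's inequality gives $\mathbb E_uT_u\le\mathbb E_0T_u+T\sqrt{\mathrm{KL}(P_0\|P_u)/2}$. Average (3) over the prior and apply Jensen's inequality:
$$R\ge\frac{\epsilon T}{16}\Big(1-\frac1n-\sqrt{\frac{16\epsilon^2\mathcal I}{3Q}}\Big)-\xi T. \tag{5}$$

**Step 4: choosing $\epsilon$.** Take
$$\epsilon=\min\Big\{\frac1{16},\Big(\frac Q{400T}\Big)^{1/3},\Big(\frac Q{200\chi T}\Big)^{1/2}\Big\},$$
omitting the last term if $\chi=0$. Suppose $\xi\le\epsilon/128$.

If $R<\epsilon T/128$, then (4) gives $\epsilon^2\mathcal I\le Q/100$. Then (5) gives $R\ge\epsilon T/64-\xi T\ge\epsilon T/128$, a contradiction. Hence
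$$R\ge\epsilon T/128\ge c\min\{T,\ Q^{1/3}T^{2/3},\ \sqrt{QT/\chi}\}.$$
Case I now proves (a).

For (b) with $T>K$, we have $\ell=1$, and Case II applies. For $T\le K$, use Case III, where $Q\ge bd/64\ge cd\ell$. Since $\chi\le\frac12$, for large $d$ we have
$$\epsilon\ge\min\Big\{\frac1{16},\sqrt{\frac Q{400K}}\Big\}\ge\frac{32}{\sqrt K}\ge128\xi,$$
as required.

For (c), let $N$ be the length of the exploration list. The gaps of any item under $\theta^0$ and $-\theta^0$ add up to the range of the Borda scores, which is at least $\frac1{128}$. The list has the same law under both parameters, so $\mathbb EN\le128R$. Later queries have $\phi_t=0$. Thus (4) holds with $\chi=0$, and the proof of (b) gives (c). $\blacksquare$

## C Omitted Proof in Section 5

*Proof of Lemma 5.1.* If $|G|\le h$, take $\nu$ uniform, $c_{il}=|G|\mathbf 1\{i=l\}$ and $v_i=0$.

Otherwise $\operatorname{codim}W\le h$. Work in the space $W+\operatorname{span}\{z_l\}$, and let $P$ be the orthogonal projection onto $W$. Choose $\nu$ to maximize $\det A$, where
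$$Z=\sum_l\nu(l)z_lz_l^\top,\qquad A=Z+P/h .$$
The maximum is positive. First-order optimality gives $z_i^\top A^{-1}z_i\le\operatorname{tr}(A^{-1}Z)$ for all $i$.

Let $A'=Z+I/h$. The difference $A'-A$ is positive semidefinite of rank at most $h$. So $Z^{1/2}(A^{-1}-A'^{-1})Z^{1/2}$ has rank at most $h$ and lies between $0$ and $I$. Also $\operatorname{tr}(A'^{-1}Z)\le h\operatorname{tr}Z\le h$. Therefore $z_i^\top A^{-1}z_i\le2h$.

Put $c_{il}=z_i^\top A^{-1}z_l$ and $v_i=PA^{-1}z_i/h$. The decomposition is the identity $z_i=AA^{-1}z_i$. Cauchy–Schwarz gives $|c_{il}|\le2h$. The other two bounds follow from
$$\sum_l\nu(l)c_{il}^2+h\|v_i\|^2=z_i^\top A^{-1}z_i\le2h.\qquad\blacksquare$$

We use the standard bound for follow-the-regularized-leader, where $D_F$ is the Bregman divergence.

**Lemma C.1** (Lattimore and Szepesvári, 2020, Theorem 28.5). Let $q_t$ maximize $\langle q,\sum_{\tau<t}\hat B_\tau\rangle-F(q)$ over a compact convex set $\mathcal Q$, where $F$ is convex and differentiable at each $q_t$. For every $u\in\mathcal Q$,
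$$\sum_t\langle u-q_t,\hat B_t\rangle\le\max_{\mathcal Q}F-\min_{\mathcal Q}F+\sum_t\Lambda_t,\qquad \Lambda_t=\langle q_{t+1}-q_t,\hat B_t\rangle-D_F(q_{t+1},q_t).$$

### C.1 Proof of Theorem 5.2

We have $\gamma\le\Gamma\le HT^{-1/3}+(J+1)\gamma$. If $\Gamma>\frac12$, the regret is at most $2T\le4\Gamma T$, which is below the claimed bound. So assume $\Gamma\le\frac12$. Write $\mathbb E_t$ for expectation given the past. The entropy term makes each $q_t$ positive.

**Step 1: the cost of sampling.** The blocks are sorted and $|C_{m+1}|\le2|C_m|$. Hence
$$\frac{q_t(C_{m+1})}{2|C_m|}\le q_t(i)\qquad(i\in C_m).$$
The left side is the mass that either marginal of $\sum_{s\ge1}\frac12q_t(G_s)\pi_s$ places on $i$. The queries $(i,i)$ supply the rest of $q_t(i)$.

So the probabilities in Algorithm 1 are nonnegative and sum to one. Moreover, with probability $1-\Gamma$ the pair comes from a distribution with both marginals equal to $q_t$. It follows that
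$$\mathbb E_t[B_t(i_t)+B_t(j_t)]\ge2\langle q_t,B_t\rangle-2\Gamma. \tag{6}$$

**Step 2: the bias.** Put $\vartheta=L_\mu(\theta_t-\bar\theta)$ and $\delta_t=M_\mu\zeta_t^2/2$. Taylor's theorem gives
$$|p^t_{ij}-\bar p_{ij}-\omega_{ij}\langle\phi_{ij},\vartheta\rangle|\le\delta_t,\qquad |B_t(i)-\bar B(i)-\langle z_i,\vartheta\rangle|\le\delta_t .$$
For $i\in G_s$ with $s\ge1$, let $u_i=\Sigma_s^+v_i$. Since $v_i\in W_s$ and $\|v_i\|^2\le2$,
$$\Sigma_su_i=v_i,\qquad\|u_i\|\le\sqrt2/\lambda,\qquad\mathbb E_{\pi_s}\langle u_i,\phi\rangle^2\le2/\lambda. \tag{7}$$
On $G_0$ we have $v_i=0$, and we put $u_i=0$. By Cauchy–Schwarz,
$$|\mathbb E_tX_t(i)-\bar B(i)-\langle v_i,\vartheta\rangle|\le\beta\sqrt{2/\lambda}\,\delta_t,\qquad |\mathbb E_tY_t(i)-\langle z_i-v_i,\vartheta\rangle|\le\sqrt{2d}\,\delta_t .$$
The second bound uses Lemma 5.1 and $h_s\le d$, and it is trivial on $G_{J+1}$. Adding the three errors,
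$$|\mathbb E_t\hat B_t(i)-B_t(i)|\le\tfrac52\big(\sqrt d+\beta/\sqrt\lambda\big)\delta_t. \tag{8}$$

**Step 3: stability.** The divergence $D_F$ is a sum of nonnegative terms, one for each regularizer and coordinate. We bound the contribution of $X_t$ to $\Lambda_t$ using the entropy terms, and that of $Y_t$ using the $\psi_s$ terms.

By (7), $\alpha_s\ge\gamma$ and $\eta\le\gamma/3\le\frac16$, we have $\eta|X_t(i)|\le\eta+\sqrt2/3\le1$. Whenever $\eta|X|\le1$,
$$\sup_{x\ge0}\Big\{(x-q)X-\frac{x\log(x/q)-x+q}\eta\Big\}=\frac{q(e^{\eta X}-1-\eta X)}\eta\le\eta qX^2 .$$
By (7), $\mathbb E_tX_t(i)^2\le2+4\beta^2/(\lambda\alpha_s)$ on $G_s$ for $s\ge1$, and $X_t(i)^2\le1$ on $G_0$. Since $\alpha_s\ge q_t(G_s)/4$, the expected contribution of $X_t$ is at most
$$\eta\big(2+16(J+1)\beta^2/\lambda\big)\le17\eta(J+1)\beta^2/\lambda .$$

After a paid query at level $s$, the vector $Y_t$ is supported on $G_s$, and
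$$\eta_s|Y_t(i)|\le2\eta_sh_s/\gamma_s=2\gamma_s\le1 .$$
Items of $G_s$ have rank at least $2^s$, so $q:=q_t(i)\le2^{-s}$. Consider the concave function $x\mapsto(x-q)Y_t(i)-D_{\psi_s}(x,q)/\eta_s$. It is stationary at $x=q+2^{-s}\eta_sY_t(i)$, because this point is at most $2^{1-s}$ and so lies where $\psi_s$ is quadratic. Its maximum is therefore $2^{-s-1}\eta_sY_t(i)^2$.

Now $|G_s|\le2^s$ and $\mathbb E_tY_t(i)^2\le2h_s/\gamma_s$. So level $s$ contributes at most $\eta_sh_s/\gamma_s=\gamma_s$ in expectation. Altogether,
$$\mathbb E_t\Lambda_t\le17\eta(J+1)\beta^2/\lambda+HT^{-1/3}. \tag{9}$$

**Step 4: summation.** The range of $F$ is at most
$$\frac{\log K}\eta+\sum_s\frac2{\eta_s}=\frac{\log K}\eta+2HT^{2/3}.$$
Apply Lemma C.1 to the point mass at the best item, which is deterministic. With (6), (8) and (9), half the expected regret is at most
$$4HT^{2/3}+\frac{\log K}\eta+\frac{20\eta(J+1)\beta^2T}\lambda+5\Big(\sqrt d+\frac\beta{\sqrt\lambda}\Big)\sum_t\delta_t .$$
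Substituting $\eta$ and $\delta_t$ proves the theorem. $\blacksquare$

### C.2 Proof of Theorem 5.3

The Kiefer–Wolfowitz theorem (Lattimore and Szepesvári, 2020, Theorem 21.1) gives a design $\pi$, supported on at most $d(d+1)/2$ pairs, with $\phi_{ij}^\top(\mathbb E_\pi\phi\phi^\top)^+\phi_{ij}\le d$ for all pairs. The initial phase therefore lasts at most $\tau+d^2$ rounds. Its design matrix $V=\sum_t\phi_t\phi_t^\top$ satisfies $\phi_{ij}^\top V^+\phi_{ij}\le d/\tau$.

Let $\Delta=\bar\theta-\theta^*$ and $w=\sum_t(r_t-\mathbb Er_t)\phi_t$. First-order optimality over $\Theta$ gives
$$\kappa\,\Delta^\top V\Delta\le\sum_t\big(\mu(\langle\phi_t,\bar\theta\rangle)-\mu(\langle\phi_t,\theta^*\rangle)\big)\langle\phi_t,\Delta\rangle\le\langle w,\Delta\rangle .$$
Thus $\Delta^\top V\Delta\le\kappa^{-2}w^\top V^+w$. The responses are independent with variance at most $\frac14$, so $\mathbb E\,w^\top V^+w\le d/4$. Hence
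$$\mathbb E\zeta_t^2\le\frac{d^2}{4\kappa^2\tau}. \tag{10}$$
Apply Theorem 5.2 conditionally on the anchor, with the profile of Lemma 3.4. Its first two terms give the first two terms of the claim. The initial phase and the bias together cost at most
$$2(\tau+d^2)+\frac{10\beta M_\mu d^{5/2}T}{\sigma\kappa^2\tau}.$$
Take $\tau=1+\kappa^{-1}d^{5/4}\sqrt{\beta M_\mu T/\sigma}$. $\blacksquare$

## D Omitted Proof in Section 6

*Proof of Theorem 6.1.* The first bound is trivial. The third follows from Theorem 5.2 and Lemma 3.4, with $\beta=1$ and $M_\mu=0$.

For completeness, we give the standard argument for the second. Apply Lemma 5.1 with $G=[K]$, $W=\{0\}$ and $h=d$. Let $\gamma=(d\log K/T)^{1/3}$, which we may assume is at most $1$, and let $\eta=\gamma^2/d$.

With probability $\gamma$, make a paid query and set $\hat B_t(i)=c_{i,i_t}(r_t-\frac12)/\gamma$. Otherwise set $\hat B_t=0$ and query $(i,i)$, with $i$ drawn from exponential weights of rate $\eta$. The estimate has mean $B_t(i)-\frac12$, and its absolute value and second moment are both at most $d/\gamma$. By Lemma C.1, half the regret is at most
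$$\gamma T+\frac{\log K}\eta+\frac{\eta Td}\gamma=3\gamma T.\qquad\blacksquare$$

*Proof of Corollary 6.2.* The upper bound is Theorem 6.1. For the lower bound, take the better of the base maps in Theorem 4.1(a) and (b), and use
$$\max\{\min(T,x),\min(T,y,z)\}\ge\tfrac12\min(T,y,x+z).$$
Under the stated condition on $T$, the term $d^{1/6}T^{2/3}$ dominates the $\sqrt T$ term of Theorem 6.1 up to a constant, so part (a) alone matches it. $\blacksquare$

*Proof of Corollary 6.3.* We first note that
$$h_\lambda(n)=0\ \Longrightarrow\ h_\lambda(n')=0\quad\text{for all }n'\ge n. \tag{11}$$
Indeed, $V_S$ is $1-1/|S|$ times the average of $\phi\phi^\top$ over pairs of distinct items of $S$. It therefore dominates the average of $V_{S'}$ over the $n$-subsets $S'$ of $S$.

Let $m\le\sqrt{2d}+2$ be least with $\binom m2\ge d$. For almost every $\Phi$, the pair features of each $m$-set span $\mathbb R^d$. Then $h_\lambda(m)=0$ for some $\lambda\in(0,1]$. By (11), there is a profile with $m\le2^J<2m$ and $h_s=\min\{d,2^s\}$. Its weight is $O(d^{1/6})$, and Theorem 5.2 gives the upper bound.

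The lower bound follows from Theorem 4.1(a), because the law of a smoothed map is absolutely continuous. $\blacksquare$

## E Omitted Proof in Section 7

### E.1 Proof of Theorem 7.1

Set $\eta=\beta^{-1}\sqrt{\lambda\log(eK)/(18T)}$ and $\gamma=8\beta\eta/\lambda$. If $\gamma>\frac12$, the bound follows from $2T\le4\gamma T$. So assume $\gamma\le\frac12$.

Run follow-the-regularized-leader over distributions with $q(i)\le1/k$, using
$$F(q)=\frac1{\eta k}\sum_i\big[x_i\log x_i+(1-x_i)\log(1-x_i)\big],\qquad x=kq .$$
The range of $F$ is at most $\log(eK)/\eta$.

**Sampling.** The vector $x=kq_t$ is a convex combination of indicators of $k$-sets. With probability $1-\gamma$, draw two independent sets $S,S'$ from this combination. Then draw $i_t,j_t$ independently from $\frac12(\mathrm{Unif}(S)+\mathrm{Unif}(S'))$. In this branch both marginals equal $q_t$. With the remaining probability $\gamma$, draw a uniform pair from $[K]^2$.

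Call a round *informative* if it uses the uniform branch or has $S\ne S'$. Let $\alpha$ be the probability of this event. We have
$$\mathbb P(S\ne S')\ge\frac{\mathbb E|S\setminus S'|}k=\frac1k\sum_ix_i(1-x_i)=:a,$$
so $\alpha\ge\max\{\gamma,a\}$.

If $S\ne S'$, then $S\cup S'$ has at least $k+1$ items, each drawn with probability at least $1/(2|S\cup S'|)$. By (11), the matrix $\Sigma=\mathbb E_t[\phi_t\phi_t^\top\mid\text{informative}]$ satisfies $\Sigma\succeq\lambda I/4$.

**Estimation.** Use
$$\hat B_t(i)=\bar B(i)+\mathbf 1\{\text{informative}\}\,\langle\Sigma^{-1}z_i,\phi_t\rangle\,\frac{r_t-\bar p_{i_tj_t}}{\alpha\,\omega_{i_tj_t}} .$$
As in Step 2 of Appendix C.1, the bias is at most $(1+2\beta/\sqrt\lambda)\delta_t\le3\beta\delta_t/\sqrt\lambda$. Also
$$\eta|\hat B_t(i)|\le\eta+\tfrac12\le1,\qquad \mathbb E_t\hat B_t(i)^2\le2+\frac{8\beta^2}{\lambda\alpha}.$$

**Regret.** Maximizing $\Lambda_t$ coordinate by coordinate gives
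$$\Lambda_t\le\frac1{\eta k}\sum_i\Big[\log\big(1-x_i+x_ie^{\eta\hat B_t(i)}\big)-\eta x_i\hat B_t(i)\Big]\le\frac\eta k\sum_ix_i(1-x_i)\hat B_t(i)^2 .$$
The second inequality applies $e^u\le1+u+u^2$, valid for $|u|\le1$, to a centered Bernoulli variable. Since $a\le\alpha\le1$, we get $\mathbb E_t\Lambda_t\le10\eta\beta^2/\lambda$.

Apply Lemma C.1 to the uniform distribution on the best $k$-set. Half the regret is at most
$$\gamma T+\frac{\log(eK)}\eta+\frac{10\eta\beta^2T}\lambda+\frac{6\beta}{\sqrt\lambda}\sum_t\delta_t .$$
Substituting the parameters proves the claim. $\blacksquare$

### E.2 Proof of Theorem 7.2

**Upper bounds.** Since $\mathrm{Regret}_k\le\mathrm{Regret}$, Theorem 5.2 always gives $O(T^{2/3})$.

If $\binom{k+1}2\ge d$, almost every $\Phi$ has $h_\lambda(k+1)=0$ for some $\lambda>0$. Theorem 7.1 then gives $O(\sqrt T)$ in the linear model. In the stochastic generalized linear model, first estimate the anchor with $\tau=\sqrt T$ and use (10).

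**A tie that its members cannot resolve.** Suppose $\binom{k+1}2<d$, and let $z_i=\frac1K\sum_j\phi_{ij}$.

The linear map $\Phi\mapsto(z_i)$ is onto the configurations with $\sum_iz_i=0$, as the choice $\phi_{ij}=z_i-z_j$ shows. So for almost every $\Phi$, the $z_i$ are in affine general position. Their convex hull then has dimension $\min\{d,K-1\}\ge k+1$, and it has a proper face of dimension $k$. By general position, this face contains the points of exactly $k+1$ items. Call this set of items $S$.

Choose $\theta_0$ exposing the face, with $\|\theta_0\|\le\frac18$. Under $\theta_0$, the items of $S$ tie for first place, and all others have gap at least some $\Delta>0$.

The pair features within a $(k+1)$-set span a proper subspace. For distinct $i,j$ in such a set and $l$ outside it, the vector $\phi_{il}$ enters $z_i-z_j$ with coefficient $1/K$ and does not affect that subspace. By Fubini's theorem, for almost every $\Phi$ the vector $z_i-z_j$ lies outside the subspace, for each of the finitely many sets.

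Hence there is a unit vector $v$, orthogonal to all pair features within $S$, such that $a_i=\langle z_i,v\rangle$ is not constant on $S$.

**Two-point argument.** Let $a^+$ and $a^-$ be the averages of the $k$ largest and the $k$ smallest values of $a_i$ on $S$. Then $c_0=a^+-a^->0$.

Consider the parameters $\theta_0\pm\epsilon v$, with $\epsilon<\min\{\Delta/2,\frac18\}$. Let $P_\pm$ be the laws of the interaction and $R_\pm$ the expected regrets. The regret of playing item $i$ equals its gap under $\theta_0$ plus, respectively,
$$f_+(i)=\epsilon(a^+-a_i)\qquad\text{or}\qquad f_-(i)=\epsilon(a_i-a^-).$$
We have $f_++f_-=c_0\epsilon$ and $|f_\pm|\le2\epsilon$. Therefore
$$R_++R_-\ge2c_0\epsilon T-8\epsilon T\,\mathrm{TV}(P_+,P_-). \tag{12}$$

Let $N$ count the rounds that involve an item outside $S$. Only these rounds distinguish the two parameters, so $\mathrm{KL}(P_+\|P_-)\le22\epsilon^2\,\mathbb E_+N$. Also $R_+\ge\Delta\,\mathbb E_+N-4\epsilon T$.

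Thus either $R_+\ge\epsilon T$, or the divergence is at most $110\epsilon^3T/\Delta$. Take $\epsilon=c_1T^{-1/3}$, with $c_1$ small in terms of $c_0$ and $\Delta$. In the second case, Pinsker's inequality gives $\mathrm{TV}\le c_0/8$, and (12) gives $R_++R_-\ge c_0\epsilon T$. In both cases the regret is $\Omega(T^{2/3})$.

Finally, for any $k<K$, take $\theta_0=0$, $S=[K]$, and any unit vector $v$ with $(a_i)$ nonconstant. Then (12) still holds, and the divergence is at most $22\epsilon^2T$. Choosing $\epsilon=c_1T^{-1/2}$ gives the lower bound $\Omega(\sqrt T)$. $\blacksquare$
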